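# Offline q-Learning for Diffusions under Realizability Alone: Minimax Rates via Quadratic Variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the statistical cost of offline reinforcement learning (RL) for drift-controlled diffusions when the function class is only known to contain the optimal value function and q-function. Let $\beta$ be the discount rate, and let $B$ bound the effect of an action on the drift, in units of the noise. With $n$ episodes and a class $\mathcal F$, the minimax error of value estimation has order $(\log|\mathcal F|/n)^{1/2}$ if $B^2<\beta$. If $B^2>\beta$, it has order $(\log|\mathcal F|/n)^{1/p_*}$, where
$$p_*=\frac{\sqrt{B^2+8\beta}+B}{\sqrt{B^2+8\beta}-B}.$$
At $B^2=\beta$ the square-root rate acquires the square root of a logarithm. Policy learning has the same rates up to one logarithmic factor. The upper bounds are uniform in the dimension and the sampling frequency, and need no Bellman completeness, state coverage or ellipticity. The lower bounds hold even when the dynamics are known. The method tests the martingale condition against a power utility of the value error, whose quadratic variation offsets the change of drift. For well-conditioned classes it attains the square-root rate at every discount rate.

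**Keywords:** offline reinforcement learning, controlled diffusion, realizability, quadratic variation, minimax rate

## 1 Introduction

In regression, a finite class that contains the target can be learned with error of order $(\log|\mathcal F|/n)^{1/2}$. Whether this assumption, called realizability, also suffices for offline RL is a basic question (Chen and Jiang, 2019). For general Markov decision processes (MDPs) it does not (Foster et al., 2022). Even with whole trajectories, evaluating a policy can require a sample exponential in the number of decision steps (Z. Jia et al., 2024).

A system controlled every $h$ units of time has about $1/(\beta h)$ effective steps, so these results are discouraging at high frequency. On the other hand, each action has little effect on the next state. Mou (2026) showed that uniformly elliptic diffusions can escape the general obstruction, by proving regression-type guarantees under regularity conditions. This leaves two questions. Does realizability suffice for every discount rate and every class, uniformly in $h$? If it does, is the problem always as easy as regression?

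The main contribution of this paper is to answer both for drift control with finitely many actions. Realizability always suffices, and the regression rate is attainable in the worst case exactly when $B^2<\beta$. Beyond this threshold, accuracy $\epsilon$ costs order $\epsilon^{-p_*}\log|\mathcal F|$ episodes. A learner who is given the dynamics and a list of $|\mathcal F|$ complete models needs as many. In the minimax sense, realizing the value function is therefore as useful as realizing the model.

The idea comes from risk-sensitive RL. Building on Skiadas (2003), Y. Jia (2024) replaces an exponential utility by an additive objective with a quadratic variation (QV) term. That term represents robustness to changes of drift, and it can be computed from squared increments in the data. Power utility is covered as the exponential utility of a logarithm. I apply this to the *difference of two candidate value functions* in a risk-neutral problem. The QV generated by the $p$-th power of the difference compensates for the unknown change of drift between the behavior policy and any other policy. The exponent $p_*$ is the least risk sensitivity for which the compensation is complete.

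A second contribution is an oracle inequality for misspecified classes. It also shows that well-conditioned classes, such as linear classes with nondegenerate features, are learned at the square-root rate for every $\beta>0$.

### Related literature

The closest work is Mou (2026), whose observation model I follow. It uses positive definiteness of the Bellman operator in a Sobolev Hilbert space. Its guarantees assume uniform ellipticity, regular coefficients and convex classes, and include a discretization error of order $\sqrt h$. The bounds below have none of these requirements and no such error. Theorem 2 also shows that ellipticity and smoothness alone cannot give regression rates for all discount rates and all classes. Mou's method has two advantages over mine: it runs on least-squares oracles, and it measures approximation error in an integrated norm. Yao et al. (2026) analyze off-policy policy iteration for a sufficiently large discount rate. Blanchet et al. (2026) obtain frequency-uniform regret bounds for online learning.

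In discrete time, completeness has been replaced by bounded transition densities relative to the data (Xie and Jiang, 2021), by a quantitative relaxation of completeness (Zanette, 2023), or by a model of the occupancy ratio (van der Laan and Kallus, 2026). None is assumed here. Slow rates caused by weak overlap appear in Hu and Wager (2023). Mehrabi and Wager (2024) obtain three regimes of the same shape as mine for evaluating one policy, given sufficiently accurate estimates of its Q-function and occupancy ratio. I treat optimal control, without estimating any occupancy ratio.

Several tools are borrowed. The q-function and its martingale characterization are due to Y. Jia and Zhou (2023). Estimation by pairwise tests is classical (Birgé, 1983), and Xie and Jiang (2021) applied it to value functions. Zanette and Wainwright (2022) study test functions for Bellman residuals. Power test functions and Caccioppoli inequalities are standard for elliptic equations (Gilbarg and Trudinger, 2001). The use of $e^{z-z^2}\le 1+z$ follows Cesa-Bianchi et al. (2007).

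### Structure of the paper

Section 2 sets up the problem. Section 3 constructs the tests and gives the upper bound, and Section 4 gives the lower bound. Section 5 treats misspecified and well-conditioned classes, and Section 6 lists what remains open. The Appendix contains the proofs.

## 2 Problem Formulation

The letters $c,C$ denote positive constants that may change between lines. They depend only on the parameters $\beta,B,K$ below and on an upper bound for the exponents $p$ in use. For a function of the action, $\operatorname{osc}$ is its maximum minus its minimum. I set $0^0=1$.

### 2.1 The control problem

Let $\mathcal A$ be a finite action set, and consider
$$dX_s=\big[b(X_s)+\sigma(X_s)\vartheta(X_s,a_s)\big]ds+\sigma(X_s)\,dW_s. \tag{1}$$
The matrix $\sigma$ may be degenerate. For each constant action and initial state, (1) is assumed to have a weak solution, unique in law and measurable in the initial state.

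Actions are held fixed over intervals of length $h\in(0,1]$. This gives an MDP with kernels $P_a(\cdot|x)$, random one-step rewards $R$, and discount factor $\gamma=e^{-\beta h}$. From now on $X_k$ is the state after $k$ steps. Put $H=h/(1-\gamma)$, which lies in $[1/\beta,\,1+1/\beta]$.

The value of a policy is $v^\pi(x)=\mathbb E_x^\pi\sum_k\gamma^kR_k$. The optimal value function is $v^*=\sup_\pi v^\pi$, and the optimal q-function is
$$q^*(x,a)=\frac{\mathbb E[R+\gamma v^*(X')\mid x,a]-v^*(x)}{h}.$$
The Bellman equation states that $\max_a q^*(x,a)=0$.

### 2.2 The learning problem

The learner observes $n$ independent episodes $(X_k,A_k,R_k,X_{k+1})_{0\le k<N}$. Here $X_0\sim\nu$, and $A_k\sim\mu(\cdot|X_k)$ for a known behavior policy $\mu$. The length $N$ is independent of the process, with $\mathbb P(N>k)=\gamma^k$. The expected duration of an episode is thus $H$. Performance is measured by
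$$\operatorname{Err}(v)=\int|v-v^*|\,d\nu,\qquad \operatorname{Reg}(\pi)=\int(v^*-v^\pi)\,d\nu .$$

The learner has a finite class $\mathcal F$ of measurable pairs $f=(v_f,q_f)$ with $\max_aq_f(x,a)=0$. Let $\pi_f$ be greedy for $q_f$, with ties broken in a fixed order. The temporal difference of $f$ is
$$\delta_k^f=R_k+\gamma v_f(X_{k+1})-v_f(X_k)-h\,q_f(X_k,A_k).$$

**Assumption 1.** For some $K\ge1$ and all $x,a$ and $f\in\mathcal F$:

1. $\mu(a|x)\ge1/K$.
2. $|R|\le K$ and $\mathbb E[R^2|x,a]\le Kh$.
3. $|v_f|\le K$, $|q_f|\le K$, and $\mathbb E[(v_f(X')-v_f(x))^2|x,a]\le Kh$.

The last inequality bounds the rate at which the value process accumulates QV. It holds, for example, for Lipschitz candidates and bounded coefficients.

**Assumption 2.** For a known $\zeta\in[0,1]$, some $f^\circ=(v^\circ,q^\circ)\in\mathcal F$ satisfies $|\mathbb E[\delta^{f^\circ}|x,a]|\le\zeta h$ for all $x,a$.

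The case $\zeta=0$ is realizability, that is, $(v^*,q^*)\in\mathcal F$. Positive $\zeta$ is used in Section 5.

**Assumption 3.** Let $P_\mu(\cdot|x)=\sum_a\mu(a|x)P_a(\cdot|x)$. For some $B>0$, all $x,a$ and all $\alpha\in[1,2]$,
$$\int\Big(\frac{dP_a(\cdot|x)}{dP_\mu(\cdot|x)}\Big)^{\alpha}dP_\mu(\cdot|x)\le\exp\Big\{\frac{\alpha(\alpha-1)B^2h}{2}\Big\}.$$

This condition concerns a single transition. It does not bound the ratio of occupancy measures. The upper bounds hold for every MDP satisfying the three assumptions, and the next lemma identifies $B$ for (1).

**Lemma 1.** *Suppose that $\mu\ge1/K$ and that $|\vartheta(y,a)-\sum_{a'}\mu(a'|x)\vartheta(y,a')|\le B_0$ for all $x,y,a$. Then Assumption 3 holds with $B^2=B_0^2+C_0\sqrt h$, where $C_0$ depends only on $K$ and an upper bound for $B_0$.*

## 3 q-Learning with Risk-sensitive Tests

### 3.1 Definition of the test processes

For $p>1$, define
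$$\beta_p=\beta-\frac{pB^2}{2(p-1)^2}.$$
This function is strictly increasing, and its zero is the number $p_*$ in the abstract. Since $\beta_2=\beta-B^2$, we have $p_*<2$ exactly when $B^2<\beta$.

A formal calculation at $h=0$ explains this quantity; the proofs do not rely on it. Let $e=v_f-v^*$, and let $Q=|\sigma^\top\nabla e|^2$ be the QV rate of $e(X)$. Multiply the temporal difference of $f$ by $-\operatorname{sgn}(e)|e|^{p-1}$, at an action where $q_f-q^*$ has the sign of $e$. Itô's formula for $|e|^p$ bounds the expected total from below by
$$\frac{\mathbb E|e(X_0)|^p}{p}+\mathbb E\int_0^\infty \exp(-\beta s)\Big[\frac{p-1}{p}\beta|e|^p+\frac{p-1}{2}|e|^{p-2}Q-B|e|^{p-1}\sqrt Q\Big]ds .$$
The last term is the cost of changing the drift, and the middle one is the QV term. Minimizing over $Q$ leaves $(1-1/p)\beta_p|e|^p$. An incorrect candidate therefore yields a positive expected gain once $p>p_*$.

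To define the tests, fix an ordered pair $f\ne g$ in $\mathcal F$ and put
$$t=\max\Big\{\sup_x|v_f-v_g|,\ \sup_x\operatorname{osc}(q_f-q_g)\Big\},\qquad u=\frac{v_f-v_g}{t},\qquad d=\frac{\operatorname{osc}(q_f-q_g)}{t}.$$
Let $a^+(x)$ maximize $(q_f-q_g)(x,\cdot)$, and let $a^-(x)$ minimize it. Both q-functions have maximum zero, so
$$(q_f-q_g)(x,a^-)\le0\le(q_f-q_g)(x,a^+),\qquad -q_g(x,\pi_f(x))\le t\,d(x). \tag{2}$$
In particular $0<t\le2K$, $|u|\le1$ and $0\le d\le1$.

Within an episode, write $u_k=u(X_k)$ and $d_k=d(X_k)$, and let
$$G_k=\min\Big\{1,\ h\sum_{j\le k}d_j\Big\},\qquad \rho_k^\pm=\frac{\mathbf 1\{A_k=a^\pm(X_k)\}}{\mu(A_k|X_k)}.$$
Set $\rho_k=\rho_k^+$ if $u_k\ge0$, and $\rho_k=\rho_k^-$ otherwise.

**Definition 1.** For $p\ge2$ and a small constant $\eta_0\in(0,1]$, the *value test* and the *q-test* of the pair $(f,g)$ are
$$\xi_k^{(p)}=-t\operatorname{sgn}(u_k)|u_k|^{p-1}\rho_k,\qquad \chi_k^{(p)}=-t\big[G_k^{p-2}u_k\rho_k+\eta_0G_k^{p-1}(\rho_k^+-\rho_k^-)\big].$$
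For either process $w$ and a step $\eta>0$, the *score* is
$$S(f,g;w,\eta)=\eta\sum y_k-\eta^2\sum y_k^2,\qquad y_k=w_k\delta_k^f-\zeta h|w_k| .$$
Sums without limits run over all observed transitions.

The score is a cumulative gain less a penalty on its realized QV. The q-test depends on the past through $G_k$. Its purpose is to control the $p$-th moment of the accumulated q-function error, which can then be transferred to the learned policy.

### 3.2 Martingale characterization of the candidates

For the pair $(f,f^\circ)$, let $\bar G=G_{N-1}$ and define
$$U_p=\sum_{\text{episodes}}|u(X_0)|^p,\qquad \Gamma_p=\sum_{\text{episodes}}\bar G^{\,p},\qquad O_p=h\sum|u_k|^p .$$
The sum $O_p$ is nonincreasing in $p$, and $O_0$ is the total observation time.

**Proposition 1.** *Let Assumptions 1–3 hold, let $p\ge\max\{2,p_*\}$, and let $\eta_0$ be a sufficiently small constant. Fix $f\ne f^\circ$, $0<\eta\le\eta_0$ and $L>0$. Each inequality below holds with probability at least $1-e^{-L}$.*

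*(i) For either test $w$ of the pair $(f^\circ,f)$, $\ S(f^\circ,f;w,\eta)\le L$.*

*(ii) For the value test of $(f,f^\circ)$,*
$$S(f,f^\circ;\xi^{(p)},\eta)\ge\eta t^2\Big[\frac{U_p}{p}+c\beta_pO_p-C\eta O_{2p-2}-\frac{2\zeta}{t}O_{p-1}\Big]-L .$$

*(iii) For the q-test of $(f,f^\circ)$,*
$$S(f,f^\circ;\chi^{(p)},\eta_0)\ge\eta_0t^2\Big[\frac{\eta_0\Gamma_p}{2p}-C'\big(O_p+(\zeta/t)^pO_0\big)\Big]-L .$$

*The constants $c,C$ do not depend on $\eta_0$, while $C'$ may.*

### 3.3 The algorithm and its rate

**Algorithm 1.** Given a finite list of tests and steps, return
$$\hat f\in\operatorname*{arg\,min}_{f\in\mathcal F}\ \max_{g\ne f}\ \max_{(w,\eta)\text{ in the list}}S(f,g;w,\eta),$$
together with $\hat v=v_{\hat f}$ and $\hat\pi=\pi_{\hat f}$.

For $\tau\in(0,1]$, put $\ell=\log(e/\tau)$ and
$$r(\tau)=\begin{cases}\tau^{1/2},&B^2<\beta,\\ (\tau\ell)^{1/2},&B^2=\beta,\\ \tau^{1/p_*},&B^2>\beta.\end{cases}$$
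Given a failure probability $\varepsilon$, let $L=\log(12|\mathcal F|/\varepsilon)$ and $\tau=L/n$. Use the following lists. Every step equals $\eta_0$ unless stated otherwise.

| Regime | Exponent $p$ | Tests |
|---|---|---|
| $B^2<\beta$ | $2$ | $\xi^{(p)}$, $\chi^{(p)}$ |
| $B^2=\beta$ | $2+1/\ell$ | $\xi^{(p)}$ with step $\eta_0/\ell$, $\chi^{(p)}$ |
| $B^2>\beta$ | $p_*+1/\ell$ | $\xi^{(p_*)}$, $\xi^{(p)}$, $\xi^{(2p_*-2)}$, $\chi^{(p)}$ |

**Theorem 1.** *Let Assumptions 1–3 hold with $\zeta=0$, and suppose $L\le n$. There are $\eta_0$ and $C$, depending only on $\beta,B,K$, such that with probability at least $1-\varepsilon$,*
$$\operatorname{Err}(\hat v)\le C\,r(\tau),\qquad \operatorname{Reg}(\hat\pi)\le\begin{cases}C\,r(\tau),&B^2<\beta,\\ C\,\ell\, r(\tau),&B^2\ge\beta.\end{cases}$$

The algorithm uses one action ratio per transition and never multiplies such ratios along an episode. The likelihood ratios of Assumption 3 appear only in the analysis.

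## 4 Optimality of the Rates

**Theorem 2.** *Fix $\beta,B>0$. There are $K$ and $c>0$ with the following property. For all integers $1\le m\le n$ and all sufficiently small $h$, there are $2^m$ problems of the form (1) and a class with $|\mathcal F|\le2^m$ such that:*

1. *The problems share their dynamics, initial law and behavior policy. Each satisfies Assumptions 1–3 with $\zeta=0$.*
2. *Every estimator has $\operatorname{Err}(\hat v)\ge c\,r(m/n)$ with probability at least $c$ on one of the problems.*
3. *Every algorithm returning a possibly randomized Markov policy has $\operatorname{Reg}(\hat\pi)\ge c\,r(m/n)$ with probability at least $c$ on one of the problems.*

*The learner may know the whole family. If $B^2>\beta$, the rewards can be taken noiseless.*

For $m=1$, the state is a one-dimensional Brownian motion with a choice between two constant drifts, and the reward rate is smooth and bounded. The slow rate thus occurs for a uniformly elliptic system and two candidates.

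Theorems 1 and 2 identify the minimax value error up to constants, at any sufficiently small fixed failure probability and in the worst case over $h\le1$. Since $p_*+1/p_*=2+B^2/(2\beta)$, the exponent of the sample complexity grows linearly in the physical horizon $1/\beta$. It does not depend on the number of decisions made within that horizon.

## 5 Extensions

### 5.1 Misspecified and well-conditioned classes

When $B^2>\beta$, the candidates in Theorem 2 differ mainly on rarely visited states. Call $\mathcal F$ *$M$-conditioned* if every pair $f\ne g$, with its scale $t$, satisfies
$$t\le M\,\mathbb E\Big[h\sum_{k<N}\big(|v_f-v_g|+\operatorname{osc}(q_f-q_g)\big)(X_k)\Big].$$

**Theorem 3.** *Let Assumptions 1–3 hold, and suppose $L\le n$. Fix $p\ge2$ with $p>p_*$. Run Algorithm 1 with $\xi^{(p)}$, $\chi^{(p)}$ and a sufficiently small constant step $\eta_0$. With probability at least $1-\varepsilon$,*
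$$\operatorname{Err}(\hat v)+\operatorname{Reg}(\hat\pi)\le C_p\big(\tau^{1/p}+\zeta\big).$$
*If $\mathcal F$ is $M$-conditioned, then on the same event*
$$\operatorname{Err}(\hat v)+\operatorname{Reg}(\hat\pi)\le C_p\big(M^{p/2-1}\tau^{1/2}+\zeta\big).$$
*Here $\eta_0$ and $C_p$ depend only on $\beta,B,K,p$. The algorithm does not use $M$.*

### 5.2 Linear features

Let $v=\theta_1^\top\phi_1(x)$ and $q=\theta_2^\top\phi_2(x,a)-\max_{a'}\theta_2^\top\phi_2(x,a')$, with parameters in the unit ball of $\mathbb R^D$. Suppose that this family contains $(v^*,q^*)$ and that Assumptions 1 and 3 hold. Suppose also that the features have norm at most one, that $\phi_2$ is centered under $\mu$, and that $|P_a\phi_1-\phi_1|\le Kh$.

Moving the parameters by $\epsilon$ changes the conditional mean of the temporal difference by at most $C\epsilon h$. An $n^{-1/2}$-net therefore has $\zeta\le Cn^{-1/2}$ and $\log|\mathcal F|\le CD\log(en)$.

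Assume that $\mathbb E[h\sum_{k<N}\phi_i\phi_i^\top]\succeq\lambda I$ for $i=1,2$. Since $|\theta^\top\phi_i|\ge(\theta^\top\phi_i)^2/|\theta|$, the net is $(2/\lambda)$-conditioned. Theorem 3 then gives error $\tilde O(\lambda^{1-p/2}\sqrt{D/n})$ for every discount rate, uniformly in $h$.

## 6 Discussions

For drift-controlled diffusions, realizability is enough for offline learning at every discount rate and sampling frequency. The ratio $B^2/\beta$ determines the worst-case rate. The exponent of the sample complexity is the larger of two and the risk sensitivity needed to test a candidate.

The result has three limitations. First, when $B^2\ge\beta$, the policy bounds differ by one logarithmic factor, and I do not know whether that factor is necessary. Second, Algorithm 1 compares all pairs of candidates and needs $\mu$ and the constants $B,K$, so the result concerns statistical efficiency only. Third, control of the volatility is not covered. There the divergence between one-step kernels need not vanish with $h$, and Assumption 3 can fail for every fixed $B$.

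## Appendix: Proof of Statements

### A.1 Proof of Lemma 1

Fix $x,a$, and take a weak solution of (1) on $[0,h]$ with action $a$, under a measure $\mathbb P$. Put $\vartheta^{a'}_s=\vartheta(X_s,a')-\vartheta(X_s,a)$, which has norm at most $2B_0$. Let $\Lambda^{a'}$ be the stochastic exponential of $\int\vartheta^{a'}\!\cdot dW$, and let $\Lambda=\sum_{a'}\mu(a'|x)\Lambda_h^{a'}$. Since $\Lambda^a=1$, we have $\Lambda\ge1/K$.

By Girsanov's theorem and uniqueness in law, the state at time $h$ has law $P_\mu(\cdot|x)$ under $\Lambda\,d\mathbb P$. Conditional Jensen's inequality bounds the integral in Assumption 3 by $\mathbb E\Lambda^{1-\alpha}$. Taylor's formula on $[1/K,\infty)$ and $\mathbb E\Lambda=1$ give
$$\mathbb E\Lambda^{1-\alpha}\le1+\frac{\alpha(\alpha-1)}2\Big[\mathbb E(\Lambda-1)^2+K^4\,\mathbb E|\Lambda-1|^3\Big].$$
Now
$$\Lambda-1=\int_0^h\sum_{a'}\mu(a'|x)\vartheta_s^{a'}\cdot dW_s+\int_0^h\sum_{a'}\mu(a'|x)(\Lambda_s^{a'}-1)\vartheta_s^{a'}\cdot dW_s .$$
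The two integrals have $L^2$ norms at most $B_0\sqrt h$ and $2B_0[h(e^{4B_0^2h}-1)]^{1/2}=O(h)$. The Burkholder–Davis–Gundy inequality gives $\mathbb E|\Lambda-1|^3=O(h^{3/2})$. The bracket is therefore at most $(B_0^2+C_0\sqrt h)h$, and $1+z\le e^z$ finishes the proof. ∎

### A.2 Proof of Proposition 1

Order the transitions episode by episode. Let $\mathbb E_k$ condition on the earlier transitions, on $k<N$ and on $X_k$, but not on $A_k$. Put $I_k=\mathbf 1\{N>k+1\}$. Conditionally, $I_k$ is Bernoulli with mean $\gamma$ and independent of $(A_k,R_k,X_{k+1})$.

We begin with a concentration lemma.

**Lemma 2.** *Let $D_k,y_k$ be determined by the past and $(A_k,R_k,X_{k+1},I_k)$, with $\eta|D_k|\le1/2$ and $\eta|y_k|\le1/2$.*

*(a) If $\mathbb E_ky_k\le0$ throughout, then $\sum(\eta y_k-\eta^2y_k^2)\le L$ with probability at least $1-e^{-L}$.*

*(b) With probability at least $1-e^{-L}$,*
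$$\sum(\eta D_k-\eta^2y_k^2)\ge\sum\big(\eta\,\mathbb E_kD_k-3\eta^2\,\mathbb E_k[D_k^2+y_k^2]\big)-L .$$

*Proof.* For (a), the inequality $e^{z-z^2}\le1+z$ for $z\ge-1/2$ gives $\mathbb E_k\exp(\eta y_k-\eta^2y_k^2)\le1$.

For (b), put $z=\eta D_k-\eta^2y_k^2$. Then $|z|\le1$ and $z^2\le2\eta^2(D_k^2+y_k^2)$. Since $e^{-z}\le1-z+z^2$,
$$\mathbb E_ke^{-z}\le\exp\big(-\eta\,\mathbb E_kD_k+3\eta^2\,\mathbb E_k[D_k^2+y_k^2]\big).$$
In each case the normalized products form a nonnegative supermartingale. The number of transitions is almost surely finite, so Fatou's lemma and Markov's inequality give the claims. ∎

#### Stage 1: One-step estimates

Assumption 1 gives $|\delta^f|\le C$ and $\mathbb E[(\delta^f)^2|x,a]\le Ch$ for every candidate. The test processes are bounded, so $|y_k|\le C$. For the pair $(f^\circ,f)$, Assumption 2 gives $\mathbb E_ky_k\le0$. Part (i) follows from Lemma 2(a).

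Now consider the pair $(f,f^\circ)$, and drop the index $k$ where possible. Put
$$Z^\pm=\frac{dP_{a^\pm(X_k)}(\cdot|X_k)}{dP_\mu(\cdot|X_k)}(X_{k+1}),\qquad u'=I_k\,u(X_{k+1}),\qquad\Delta=u'-u_k .$$
Let $Z=Z^+$ if $u_k\ge0$, and $Z=Z^-$ otherwise. Assumptions 1 and 3 imply
$$0\le Z^\pm\le K,\quad\mathbb E_kZ^\pm=1,\quad\mathbb E_k(Z^\pm-1)^2\le Ch,\quad t^2\,\mathbb E_k\Delta^2\le Ch,\quad ch\le\mathbb E_k(1-I)\le Ch. \tag{3}$$
For the fourth bound, write $t\Delta=I\,t[u(X_{k+1})-u_k]-(1-I)\,tu_k$.

Since $\mathbb E_k[Z^\pm\Delta]=\gamma P_{a^\pm}u-u$, we have
$$\mathbb E_k\big[\rho^\pm(\delta^f-\delta^{f^\circ})\big]=t\,\mathbb E_k[Z^\pm\Delta]-h\,(q_f-q^\circ)(X_k,a^\pm). \tag{4}$$
For either test $w$, Assumption 2 gives
$$\mathbb E_ky\ge\mathbb E_k\big[w(\delta^f-\delta^{f^\circ})\big]-2\zeta h\,\mathbb E_k|w|. \tag{5}$$

#### Stage 2: The value test

Take $w=\xi^{(p)}$ and $\alpha=p/(p-1)\in(1,2]$. Define $Y=-t^2\operatorname{sgn}(u)|u|^{p-1}Z\Delta$. By (2), the q-function term in (4) contributes nonnegatively. Hence (4) and (5) give
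$$\mathbb E_k(y-Y)\ge-2\zeta ht|u|^{p-1}.$$
Young's inequality gives $Z|u|^{p-1}|u'|\le IZ^\alpha|u|^p/\alpha+|u'|^p/p$. Thus, on every path,
$$Y\ge\frac{t^2}{p}\big(|u|^p-|u'|^p\big)+T,\qquad T=t^2|u|^p\Big(Z-\frac1p-\frac{IZ^\alpha}{\alpha}\Big). \tag{6}$$
Since $\alpha(\alpha-1)=p/(p-1)^2$, Assumption 3 yields $\mathbb E_k[IZ^\alpha]\le e^{-\beta_ph}$. As $0\le\beta_p\le\beta$,
$$\mathbb E_kT\ge t^2|u|^p\,\frac{1-e^{-\beta_ph}}{\alpha}\ge c\beta_p\,ht^2|u|^p .$$

Put $D=y-Y+T$, which is bounded by a constant. The parenthesis in $T$ equals
$$(Z-1)-\frac{Z^\alpha-1}{\alpha}+\frac{(1-I)Z^\alpha}{\alpha},$$
so its second moment is at most $Ch$ by (3). Using $t\le2K$, $|u|\le1$ and the moment bounds for $\delta^f$ and $t\Delta$, we obtain
$$\mathbb E_kD\ge ht^2\Big(c\beta_p|u|^p-\frac{2\zeta}t|u|^{p-1}\Big),\qquad\mathbb E_k[D^2+y^2]\le Cht^2|u|^{2p-2}.$$

Within an episode, $u_k'=u_{k+1}$ for $k<N-1$, and $u'_{N-1}=0$. The first term of (6) therefore telescopes, and $\sum y\ge\sum D+t^2U_p/p$. Lemma 2(b) proves (ii).

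#### Stage 3: The q-test

Take $w=\chi^{(p)}$ and $\eta=\eta_0$. Define
$$Y=-t^2\big[G^{p-2}uZ+\eta G^{p-1}(Z^+-Z^-)\big]\Delta .$$
By (2), (4) and (5),
$$\mathbb E_k(y-Y)\ge\eta t^2hG^{p-1}d-4\zeta ht\big(G^{p-2}|u|+G^{p-1}\big).$$

Let $J=u(Z-1)+\eta G(Z^+-Z^-)$, so that $Y=t^2G^{p-2}(-u\Delta-J\Delta)$. We have $-u\Delta=(u^2-u'^2)/2+\Delta^2/2$. The QV increment absorbs the cross term, because $\Delta^2/2-J\Delta\ge-J^2/2$. Hence
$$Y\ge\frac{t^2}2G^{p-2}(u^2-u'^2)-\frac{t^2}2G^{p-2}J^2. \tag{7}$$
Define
$$D=y-Y-\eta t^2hG^{p-1}d-\frac{t^2}2G^{p-2}J^2+\frac{\eta t^2}{2p}(1-I)G^p .$$

Three relations hold within each episode:
$$\sum_{k<N}G_k^{p-2}(u_k^2-u_k'^2)\ge0,\qquad h\sum_{k<N}G_k^{p-1}d_k\ge\frac{\bar G^p}{p},\qquad\sum_{k<N}(1-I_k)G_k^p=\bar G^p .$$
The first follows from summation by parts, as $G$ is nondecreasing and $u'_{N-1}=0$. The second follows from $G_k^p-G_{k-1}^p\le pG_k^{p-1}hd_k$, with $G_{-1}=0$. The third holds because $I_k=0$ only at $k=N-1$. With (7), they give
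$$\sum y\ge\sum D+\frac{\eta t^2}{2p}\Gamma_p. \tag{8}$$

By (3), $|J|\le C$ and $\mathbb E_kJ^2\le Ch(u^2+\eta^2G^2)$. Each of the five terms of $D$ is bounded by a constant. Since $G\le1$ and $p\ge2$, each has conditional second moment at most $Cht^2(G^{p-2}u^2+\eta^2G^p)$. These constants do not depend on $\eta\le1$. With $z=\max\{|u|,\zeta/t\}$, it follows that
$$\mathbb E_kD-3\eta\,\mathbb E_k[D^2+y^2]\ge ht^2\big[(c\eta-C\eta^2)G^p-C(G^{p-2}z^2+G^{p-1}z)\big].$$

Choose $\eta_0$ so that $c\eta-C\eta^2\ge c\eta/2$. There is then a constant $C_1$, depending on $\eta_0$, such that the bracket is nonnegative whenever $G\ge C_1z$. When $G<C_1z$, the bracket is at least $-C'z^p$. Since $z^p\le|u|^p+(\zeta/t)^p$, Lemma 2(b) and (8) prove (iii). ∎

### A.3 Proof of Theorem 1

The next lemma converts moments under the behavior policy into performance bounds.

**Lemma 3.** *We have $\operatorname{Err}(v^\circ)\le H\zeta$ and $\operatorname{Reg}(\pi_{f^\circ})\le2H\zeta$. For the pair $(f,f^\circ)$ and $p\ge2$,*
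$$\operatorname{Err}(v_f)\le t\,\big(\mathbb E|u(X_0)|^p\big)^{1/p}+H\zeta .$$
*If also $p>p_*$, then*
$$\operatorname{Reg}(\pi_f)\le(1+H)\,t\,(\beta/\beta_p)^{1-1/p}\big(\mathbb E\bar G^p\big)^{1/p}+2H\zeta .$$

*Proof.* For every policy, telescoping gives
$$v^\pi(x)-v^\circ(x)=\mathbb E^\pi_x\sum_{k\ge0}\gamma^k\big[\delta_k^{f^\circ}+hq^\circ(X_k,A_k)\big].$$
Since $\max_aq^\circ=0$, we get $|v^*-v^\circ|\le H\zeta$ and $v^{\pi_{f^\circ}}\ge v^\circ-H\zeta$. This proves all claims except the last. By (2), it also gives
$$\operatorname{Reg}(\pi_f)\le t\,\mathbb E^{\pi_f}\Big[h\sum_{k<N}d_k\Big]+2H\zeta .$$

For any policy and any measurable $\varphi$ with values in $[0,1]$,
$$\mathbb E^\pi\Big[h\sum_{k<N}\varphi(X_k)\Big]\le(1+H)\,\mathbb E^\pi\min\Big\{1,\ h\sum_{k<N}\varphi(X_k)\Big\}. \tag{9}$$
Indeed, the partial sums reach one with probability at most the expectation on the right. Counting from the step at which they do, the expected remaining duration is $H$.

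It remains to bound $\mathbb E^{\pi_f}\bar G$. The variable $\bar G$ depends only on $N$ and $X_0,\dots,X_{N-1}$. The law of these variables under $\pi_f$ has a density $\Lambda$ with respect to their law under $\mu$. This density is a product of $N-1$ ratios of the kind in Assumption 3. With $\alpha=p/(p-1)$,
$$\mathbb E\Lambda^\alpha\le\sum_{j\ge0}(1-\gamma)\gamma^je^{(\beta-\beta_p)hj}=\frac{1-e^{-\beta h}}{1-e^{-\beta_ph}}\le\frac\beta{\beta_p}.$$
Hölder's inequality completes the proof. ∎

#### Stage 1: The good event

For independent copies $V_i$ of a variable $V\in[0,1]$, we have $\mathbb Ee^{-V}\le e^{-\mathbb EV/2}$. Hence, with probability at least $1-e^{-L}$,
$$n\,\mathbb EV\le2\sum_{i=1}^nV_i+2L. \tag{10}$$

For each $f\ne f^\circ$, apply Proposition 1(i) to every listed test, together with the corresponding part (ii) or (iii). Apply (10) to $\bar G^p$ and to $|u(X_0)|^{p_1}$, where $p_1=p_*$ if $B^2>\beta$ and $p_1=p$ otherwise. These are at most $10|\mathcal F|$ events, so they hold together with probability at least $1-\varepsilon$.

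If $\hat f=f^\circ$, both losses vanish. Otherwise consider the pair $(\hat f,f^\circ)$. By the definition of $\hat f$ and Proposition 1(i), all its listed scores are at most $L$. Put $L_t=L/t^2$, and note that $L\le4K^2L_t$. For each listed value test, with exponent $s$ and step $\eta$, we obtain
$$\frac{U_s}s+c\beta_sO_s\le C\eta\,O_{2s-2}+\frac{2L_t}\eta. \tag{11}$$
The q-test gives
$$\Gamma_p\le C(O_p+L_t). \tag{12}$$

#### Stage 2: The three regimes

We use $O_{2s-2}\le O_s$ and $t^{1-2/s}\le2K$ for $s\ge2$. When $p=p_*+1/\ell$ and $p_*\ge2$, we also have
$$\beta_p\ge c/\ell,\qquad\tau^{1/p}\le e^{1/4}\,\tau^{1/p_*}.$$
The second inequality holds because $1/p_*-1/p\le1/(4\ell)$. In each case, $\eta_0$ is chosen small enough for the indicated absorption.

*Case $B^2<\beta$.* Here $\beta_2>0$. Absorbing the first term on the right of (11) gives $U_2+O_2\le CL_t$. By (12), $\Gamma_2\le CL_t$. Lemma 3 and (10) bound both losses by $Ct(L_t/n)^{1/2}=C\tau^{1/2}$.

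*Case $B^2=\beta$.* Use (11) with $s=p$ and $\eta=\eta_0/\ell$. Absorption gives $U_p\le C\ell L_t$ and $O_p\le C\ell^2L_t$. By (12), $\Gamma_p\le C\ell^2L_t$. Lemma 3 and (10) give
$$\operatorname{Err}(\hat v)\le C(\ell\tau)^{1/p}\le C(\ell\tau)^{1/2},\qquad\operatorname{Reg}(\hat\pi)\le C\ell^{1-1/p}(\ell^2\tau)^{1/p}\le C\ell(\ell\tau)^{1/2}.$$

*Case $B^2>\beta$.* The exponent $2p_*-2$ exceeds $p_*$, so (11) at that exponent gives $O_{2p_*-2}\le CL_t$ by absorption. This bounds the right side of (11) by $CL_t$ at both $s=p_*$ and $s=p$. Hence $U_{p_*}\le CL_t$ and $O_p\le C\ell L_t$. By (12), $\Gamma_p\le C\ell L_t$. Lemma 3 and (10) give
$$\operatorname{Err}(\hat v)\le C\tau^{1/p_*},\qquad\operatorname{Reg}(\hat\pi)\le C\ell^{1-1/p}(\ell\tau)^{1/p}\le C\ell\,\tau^{1/p_*}.\qquad∎$$

### A.4 Proof of Theorem 2

Constants in this proof depend only on $\beta$ and $B$. The threshold for $h$ may also depend on $n$ and $m$. Put
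$$\tau=m/n,\qquad\omega=\sqrt{B^2/4+2\beta},\qquad\lambda_\pm=\omega\pm B/2,\qquad y_0=\lambda_+^{-1}\log(4/\tau).$$
Then $\lambda_+/\lambda_-=p_*$. Recall that a Brownian motion started at zero with drift $\pm B/2$ has $\beta$-discounted occupation density
$$y\mapsto\omega^{-1}\exp(\pm By/2-\omega|y|). \tag{13}$$

#### Stage 1: Construction

Fix a smooth nondecreasing function $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define
$$\varphi(y)=\begin{cases}\sqrt\tau\,\psi(y),&B^2<\beta,\\[2pt] \sqrt{\tau/(y_0+1)}\ \sum_{i=0}^{\lfloor y_0\rfloor}e^{\lambda_-i}\,\psi(y-i),&B^2=\beta,\\[2pt] \psi(y-y_0),&B^2>\beta.\end{cases}$$
In all cases $0\le\varphi\le C$, $0\le\varphi'\le C$, and
$$\int_0^\infty\varphi'(y)e^{-\lambda_-y}\,dy\ge c\,r(\tau),\qquad\int_0^\infty\varphi(y)^2e^{-\lambda_+y}\,dy\le C\tau. \tag{14}$$
The first and third cases follow by direct integration. In the second, $\lambda_+=2\lambda_-$, and each summand contributes at least $e^{-\lambda_-}\sqrt{\tau/(y_0+1)}$ to the first integral. The bound $\varphi(y)\le C\sqrt{\tau/(y_0+1)}\,e^{\lambda_-\min\{y,y_0\}}$ controls the second integral.

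The state is $(j,x)$. The label $j$ is uniform on $\{1,\dots,m\}$ and never moves. The coordinate $x$ starts at zero and follows
$$dX_s=(B_ha_s-B/2)\,ds+dW_s,\qquad a_s\in\{-1,+1\}.$$
The behavior policy is uniform, and $B_h=(B^2-C_0\sqrt h)^{1/2}$. By Lemma 1, Assumption 3 holds with $B$.

For $\theta\in\{0,1\}^m$, the reward rate is
$$r_\theta(j,x,a)=\theta_j\varphi(x)-\kappa\,\mathbf 1\{a=+1\},\qquad\kappa=c_1r(\tau),$$
where $c_1\le1$ is chosen below. The observed reward takes the values $\pm\sqrt h$, has mean $hr_\theta$, and is conditionally independent of the next state. Let $\mathcal F$ consist of the optimal pairs of these problems.

The rates $r_\theta$ are bounded and Lipschitz in $x$, and the dynamics are translation invariant. By value iteration, each optimal value function is bounded by $CH$ and is $CH$-Lipschitz. This gives the QV bound in Assumption 1. The two actions shift the next state by $2B_hh$ relative to each other, so $|q^*|\le\kappa+2BCH$. Assumptions 1 and 2 therefore hold with $K=K(\beta,B)$ and $\zeta=0$.

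#### Stage 2: Separation of the problems

Let $V$ be the value of always playing $+1$ when the reward rate is $\varphi$. It is nondecreasing, so
$$\operatorname{gap}(x):=\frac\gamma h\big(P_{+1}V-P_{-1}V\big)(x)\ge0.$$
For every policy started at zero, telescoping gives
$$\mathbb E^\pi\sum_{k\ge0}\gamma^kh\,\varphi(X_k)=V(0)-\mathbb E^\pi\sum_{k\ge0}\gamma^kh\operatorname{gap}(X_k)\mathbf 1\{A_k=-1\}. \tag{15}$$

Under every policy, $\mathbb EX_k^2\le2kh+\frac92B^2(kh)^2$. By Chebyshev's inequality, there is a constant $R_0$ such that the discounted fraction of time spent outside $[-R_0,R_0]$ is at most $1/4$.

We have $V'(x)=\sum_{k\ge0}\gamma^kh\,\mathbb E\varphi'(x+(B_h-B/2)kh+W_{kh})$, and $\varphi'$ is bounded and Lipschitz. As $h\to0$, convergence of Riemann sums and (13) give, uniformly in $x$,
$$\operatorname{gap}(x)\to\frac{2B}\omega\int\varphi'(y)\,e^{B(y-x)/2-\omega|y-x|}\,dy .$$
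For $|x|\le R_0$ and $y\ge0$, the exponential is at least $e^{-\lambda_+R_0}e^{-\lambda_-y}$. By (14), we can choose $c_1$ so that $\operatorname{gap}\ge4\kappa$ on $[-R_0,R_0]$ for all small $h$.

Fix a label $j$, and let $v_0^*,v_1^*$ be the optimal values at $(j,0)$ when $\theta_j=0,1$. Clearly $v_0^*=0$. Applying (15) to the constant action $-1$ gives $V(0)\ge3\kappa H$. Therefore
$$v_1^*\ge V(0)-\kappa H\ge2\kappa H. \tag{16}$$

Now take any policy, and let $z$ be its discounted fraction of actions $+1$ from $(j,0)$. Its regret when $\theta_j=0$ is $\kappa Hz$. By (15) and the first inequality of (16), its regret when $\theta_j=1$ is at least
$$4\kappa H(3/4-z)-\kappa H .$$
This is at least $\kappa H$ if $z\le1/4$. The two regrets thus sum to at least $\epsilon_0:=\kappa H/4$. By (16), so do the two errors of any estimate of the value at $(j,0)$.

#### Stage 3: Indistinguishability

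Let $\theta,\theta'$ differ only at $j$. States and actions have the same law in both problems. For small $h$, the Kullback–Leibler divergence between the two reward laws at $(j,x)$ is at most $Ch\varphi(x)^2$. The divergence between the data laws is therefore at most
$$\frac{Cn}{m}\,\mathbb E\sum_{k\ge0}\gamma^kh\,\varphi(X_k)^2 .$$
Under the behavior policy, $X_k=-Bkh/2+W_{kh}+B_hh\sum_{i<k}A_i$. The last term has variance at most $B^2h\cdot kh$. As $h\to0$, the expectation above thus converges to $\omega^{-1}\int_0^\infty\varphi^2e^{-\lambda_+y}dy$, by (13). By (14), the divergence is at most a constant for small $h$. The inequality $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Lemma 2.6) gives $1-\mathrm{TV}\ge c$.

For noiseless rewards $R=hr_\theta$ in the case $B^2>\beta$, we argue differently. The two data sets can be coupled to agree unless an episode with label $j$ collects a reward above $y_0$. Let $\lambda_h$ be the positive root of $(1+B^2h)\lambda^2/2-B\lambda/2=\beta$. Then $\lambda_h\to\lambda_+$, and $e^{\lambda_hX_k}\mathbf 1\{k<N\}$ is a supermartingale under the behavior policy. An episode therefore collects a reward above $y_0$ with probability at most $e^{-\lambda_hy_0}$, which is at most $\tau/2$ for small $h$. A union bound gives $\mathrm{TV}\le(n/m)(\tau/2)=1/2$.

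We finish with Assouad's argument. Either loss is an average over labels, and the loss at label $j$ depends on $\theta$ only through $\theta_j$. Cap each of these losses at $\epsilon_0$. By Stage 2, the capped losses of any output under $\theta_j=0$ and $\theta_j=1$ still sum to at least $\epsilon_0$.

For uniform $\theta$, the average capped loss thus has expectation at least $\frac12\epsilon_0\min(1-\mathrm{TV})\ge c\epsilon_0$, where the minimum is over neighboring pairs. It never exceeds $\epsilon_0$, so it is at least $c\epsilon_0/2$ with probability at least $c/2$. The same then holds for some fixed $\theta$. Since $\epsilon_0\ge c_1r(\tau)/(4\beta)$, the theorem follows. ∎

### A.5 Proof of Theorem 3

Constants may now depend on $p$. For each $f\ne f^\circ$, use the events of Proposition 1 for the two tests. Apply (10) to $|u(X_0)|^p$, to $\bar G^p$, and to $\min\{1,h\sum_{k<N}|u_k|^p\}$. Since $\mathbb Ee^{\beta hN/2}\le2e^{\beta/2}$ and $L\le n$, we also have $O_0\le Cn$ with probability at least $1-e^{-L}$. All these events hold together with probability at least $1-\varepsilon$.

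If $\hat f=f^\circ$, Lemma 3 gives both claims. Otherwise both scores of $(\hat f,f^\circ)$ are at most $L$. In Proposition 1(ii), absorb $C\eta_0O_{2p-2}$ into $c\beta_pO_p/2$. By Young's inequality,
$$\frac{2\zeta}tO_{p-1}\le\frac{c\beta_p}4O_p+C(\zeta/t)^pO_0 .$$
Together with Proposition 1(iii), this gives
$$U_p+O_p+\Gamma_p\le Cn\big[\tau/t^2+(\zeta/t)^p\big].$$

Put $\mathcal E=t^{1-2/p}\tau^{1/p}+\zeta$. Lemma 3 and (10) yield $\operatorname{Err}(\hat v)+\operatorname{Reg}(\hat\pi)\le C\mathcal E$. Since $t\le2K$, the first claim follows.

By (9), (10) and Hölder's inequality, we also have
$$t\,\mathbb E\Big[h\sum_{k<N}(|u_k|+d_k)\Big]\le C\mathcal E .$$
For an $M$-conditioned class, this implies $t\le CM\mathcal E$. Substituting into the definition of $\mathcal E$ gives
$$\mathcal E\le(CM\mathcal E)^{1-2/p}\tau^{1/p}+\zeta .$$
Either $\mathcal E\le2\zeta$, or the first term on the right is at least $\mathcal E/2$. In the latter case $\mathcal E\le CM^{p/2-1}\tau^{1/2}$. This proves the second claim. ∎
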